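# Linear MDPs with Confounding Dynamics: Invariant Treatment Effects Cost $\exp(\widetilde\Theta(\sqrt H))$

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Markov decision process (MDP) remains efficiently learnable when an adversary adds a baseline to the rewards of each episode. Such a confounder changes no treatment effect: it preserves every difference $Q^\star_h(s,a)-Q^\star_h(s,a')$. We ask whether this invariance is enough for efficient learning. We let the confounder act on the dynamics too, provided that every episode remains a linear MDP with the same known features and the same treatment effects. The answer is no. Even with fixed, known rewards and an i.i.d. confounder, the number of episodes needed can be exponential in a power of both the dimension $d$ and the horizon $H$. We also give an algorithm with regret $(2dH)^{O(\sqrt H)}\,\widetilde O(\sqrt K)$ over $K$ episodes, for any number of actions and any amount of change in the dynamics. Our lower bound shows that the power $\sqrt H$ in the exponent is optimal.

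## 1 Introduction

A system that sends health prompts over a day meets a somewhat different person each morning. Poor sleep may lower every reward on that day. It may also change which situations the person passes through. A designer who cannot model these influences may still believe that the benefit of a prompt in a given situation, relative to no prompt, is the same on all days.

In contextual bandits this belief suffices for efficient learning [Greenewald et al., 2017; Krishnamurthy et al., 2018]. Anonymous [2021] extends the idea to linear MDPs whose rewards carry an adversarial, episode-dependent baseline. That paper observes that the baseline changes neither the optimal policy nor the regret, and credits this structure for making learning possible. It closes by suggesting analogous perturbations of the dynamics.

We ask how far the observation alone can take us. *If a confounder leaves every episode a linear MDP and changes no treatment effect, can an agent still learn with polynomially many episodes?* Each episode's MDP would be easy to learn if it were repeated, and all of these MDPs agree on the exact cost of every mistake.

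Our main result is that the agent cannot. We construct instances that are essentially as hard as an unstructured bandit with $\exp(\Omega(\sqrt H))$ arms, in dimension $H^{O(\log H)}$. In dimension polynomial in $H$, the power of $H$ can be made arbitrarily close to $1/2$. The invariance does help, however. Preserving only the optimal policy is known to cost $2^{\Omega(H)}$, whereas our algorithm pays $(2dH)^{O(\sqrt H)}$.

The lower bound has two ingredients: 1) a tree of fingerprint tests, which lets a low-rank process cancel the evidence produced by earlier actions, and 2) a symmetrization that makes the treatment effects identical in every episode, and not merely on average.

## 2 Related Work

**Confounded and adversarial rewards.** Anonymous [2021] obtains regret of order $K^{3/4}$ under episodic baselines. With fixed dynamics, $\mathrm{poly}(d,H)\sqrt K$ regret is now known even for adversarial linear rewards [Liu et al., 2024, 2026; Levy et al., 2026]. Modeling only the contrasts of $Q^\star$ goes back to Murphy [2003] and Robins [2004].

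**Adversarial dynamics.** Corruption-robust methods pay for the total change in the transitions [Lykouris et al., 2019; Wei et al., 2022; Jin et al., 2023]. Tian et al. [2021] prove a lower bound of $\Omega(\min\{K,\sqrt{2^HK}\})$ using tabular combination locks. Their episodes share an optimal policy but not their treatment effects. We borrow their device of relabeling the states in each episode.

**Linearly realizable value functions.** A linear $Q^\star$ does not suffice for efficient learning in a fixed MDP [Weisz et al., 2021; Wang et al., 2021]. With polynomially many actions, Weisz et al. [2022] prove a lower bound of $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$. These are the closest constructions to ours, and we take from them nearly orthogonal actions and geometrically shrinking values. Their instances cannot be linear MDPs in the given features, because those are learnable [Jin et al., 2020].

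**Tools.** We use equality fingerprints [Kushilevitz and Nisan, 1997], the classical ghost-sample argument, barycentric spanners [Awerbuch and Kleinberg, 2008], and exponential weights [Freund and Schapire, 1997]. Reusing trajectories across policies follows Kearns et al. [1999]. Searching for roll-in policies that reach uncertain states follows Du et al. [2019] and Agarwal et al. [2020].

## 3 Problem Setting

### 3.1 Episodic reinforcement learning

There are $K$ episodes of length $H$, a countable state space $\mathcal S$, a finite action space $\mathcal A$, and known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. Before episode $k$, an adversary chooses an MDP $\mathcal M_k$ and an initial state $s_1^k$. It knows the earlier episodes, but not the randomness that the agent will use in this one.

The agent observes only its own states and rewards. Rewards are nonnegative and sum to at most $1$ along every trajectory, from any state and step. If the agent uses the possibly randomized policy $\pi_k$, then

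$$\mathrm{Regret}(K)=\sum_{k=1}^K \Big(V^\star_{1,k}(s_1^k)-V^{\pi_k}_{1,k}(s_1^k)\Big),$$

where the subscript $k$ refers to $\mathcal M_k$.

### 3.2 Linear MDP with confounding dynamics

**Assumption 1.**

1. Each $\mathcal M_k$ is linear, with transitions $\phi(s,a)^\top\mu_h^k(\cdot)$ and mean rewards $\langle\phi(s,a),\theta_h^k\rangle$.
2. There are unknown vectors $w_h$ with $\|w_h\|\le2\sqrt d$, and arbitrary functions $f_h^k$, such that for all $s,a,h,k$,
$$Q^\star_{h,k}(s,a)=\langle\phi(s,a),w_h\rangle+f_h^k(s).\tag{1}$$

With bounded noise, and after rescaling, the model of Anonymous [2021] is a special case in which $\mu_h^k$ does not depend on $k$ and $f_h^k$ does not depend on $s$. Its baseline is linear because $\langle\phi,\mu_h(\mathcal S)\rangle=1$. Its default action can be absorbed by doubling the features.

## 4 Equivalence in Regret to a Single Linear MDP

By (1), the gap

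$$\Delta_h(s,a)=V^\star_{h,k}(s)-Q^\star_{h,k}(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),w_h\rangle$$

does not depend on $k$. Conversely, linear MDPs with the same gaps satisfy (1), where $w_h$ is the parameter of $Q_h^\star$ in any one of them. A single greedy policy is therefore optimal at every state of every episode. Telescoping the Bellman equations gives

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{\mathcal M_k,\pi_k}\sum_{h=1}^H\Delta_h(s_h,a_h).\tag{2}$$

As with confounded rewards, the agent only needs to learn $w_1,\dots,w_H$. The new difficulty is that the Bellman backup of an estimated value function changes between episodes, so value iteration has no fixed regression target.

## 5 Windowed Action Elimination

We estimate $Q^\star$ by optimizing over a window of $M=\lceil\sqrt H\rceil$ steps, and treat the uncertainty beyond the window as bias. The window of step $h$ is $W_h=\{h,\dots,\min(h+M-1,H)\}$.

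### 5.1 Estimating the treatment effects

For each $h$ we keep a confidence set $\mathcal C_h=\{w:\|X_hw-y_h\|_\infty\le1\}$, where $X_h$ is an invertible $d\times d$ matrix. Let $v_{h,1},\dots,v_{h,d}$ be the columns of $X_h^{-1}$.

The *plausible* actions $\mathcal A_h(s)$ are those that maximize $\langle\phi(s,\cdot),w\rangle$ for some $w\in\mathcal C_h$. Among them, let $a^+_{h,i}(s)$ maximize and $a^-_{h,i}(s)$ minimize $\langle\phi(s,\cdot),v_{h,i}\rangle$. Define the feature differences and the *width* by

$$\varphi_{h,i}(s)=\phi(s,a^+_{h,i}(s))-\phi(s,a^-_{h,i}(s)),\qquad \sigma_h(s)=\min\Big\{1,\;2\sum_{i=1}^d\langle\varphi_{h,i}(s),v_{h,i}\rangle\Big\}.$$

Choose $\mathcal B_h(s)\subseteq\mathcal A_h(s)$ whose features form a maximum-volume basis of the span of the plausible features. The *base policy* is uniform on $\mathcal B_h(s)$. By Cramer's rule, every plausible $a'$ satisfies

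$$\phi(s,a')=\mathbb E_{a\sim\mathrm{base}}\big[\kappa_h(s,a',a)\,\phi(s,a)\big]\quad\text{for known coefficients with }|\kappa_h|\le d.\tag{3}$$

For a deterministic policy $\pi$ on $W_h$ that takes plausible actions, put $\kappa(\pi)=\prod_{t\in W_h}\kappa_t(s_t,\pi_t(s_t),a_t)$.

**Lemma 1.** *Let $Z$ be $\sum_{t\ge h}r_t$ or $\sum_{t\ge h+M}\sigma_t(s_t)$. If the agent follows the base policy from step $h$, then $\mathbb E[\kappa(\pi)Z\mid s_h]$ is the mean of $Z$ when it starts from $s_h$, follows $\pi$ on $W_h$, and then follows the base policy.*

Fix a $1/K$-net of the ball of radius $2\sqrt d$, with at most $(6\sqrt dK)^d$ points. A policy in $\Pi^\pm_{h,i}$ plays $a^\pm_{h,i}$ at step $h$. At each later step of $W_h$, it is greedy among the plausible actions for a net point assigned to that step. Let $\Pi_h$ be the union of these $2d$ classes.

### 5.2 The algorithm

We keep a distribution $p_h$ on $\Pi_h$ that favors policies leading to large widths. For $h=1,\dots,H$, define three randomized policies recursively:

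- The roll-in $\nu_h$ draws one of $\mathrm{Probe}_t,\mathrm{Seek}_t$ with $t<h$ uniformly, and follows it before step $h$. The roll-in $\nu_1$ is empty.
- $\mathrm{Probe}_h$ follows $\nu_h$ and then the base policy.
- $\mathrm{Seek}_h$ follows $\nu_h$, then a policy $\pi\sim p_h$ on $W_h$, and then the base policy.

Let $\iota=dH\log(2dHK)$, $\eta=1/(Hd^M\sqrt K)$ and $\beta=C_0Hd^M\iota\sqrt K$, where $C_0$ is a large absolute constant.

**Algorithm 1 (Windowed Action Elimination).** Initialize $X_h=I/(2\sqrt d)$, $y_h=0$, and all statistics at zero. In each episode:

1. Set $p_h(\pi)\propto\exp(\eta\widehat U_h(\pi))$ for all $h$.
2. Draw $h$ uniformly from $[H]$ and run $\mathrm{Probe}_h$.
3. For this $h$, all $\pi\in\Pi_h$ and all $i$, update
$$\widehat G_h(\pi)\mathrel{+}=\kappa(\pi)\sum_{t\ge h}r_t,\qquad \widehat U_h(\pi)\mathrel{+}=\kappa(\pi)\sum_{t\ge h+M}\sigma_t(s_t),\qquad \widehat\varphi_{h,i}\mathrel{+}=\varphi_{h,i}(s_h).$$
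4. Let $\mathrm{rad}_h=4\beta+\max\{0,\max_\pi\widehat U_h(\pi)\}$ and $\widehat y_{h,i}=\max_{\Pi^+_{h,i}}\widehat G_h-\max_{\Pi^-_{h,i}}\widehat G_h$.
5. If $\langle\widehat\varphi_{h,i},v_{h,i}\rangle\ge2\,\mathrm{rad}_h$ for some $i$, choose one such $i$ and replace row $i$ of $(X_h,y_h)$ by $(\widehat\varphi_{h,i}^\top,\widehat y_{h,i})/\mathrm{rad}_h$. Then start a new *phase*: recompute the objects of Section 5.1 and reset the statistics of all steps.

## 6 Regret Analysis

Our main result is the following lower bound.

**Theorem 1.** *Let $b,m\ge2$ be integers, $L=b^m$ and $N=L^L$. There are known features and fixed, known rewards, with $N$ actions and*

$$d\le L^{100m},\qquad H\le mb\,L^2\log L,$$

*such that the following holds. For every $K$ and every algorithm, there is a distribution over linear MDPs that all have the same gaps and the same initial state, for which i.i.d. episodes satisfy Assumption 1 and*

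$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{192L}\min\big\{K,\sqrt{NK}\big\}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]=O\Big(dH^4\iota^2\,(3dH)^{2\lceil\sqrt H\rceil}\sqrt K\Big).$$

**Corollary 1.** *For large $H$, the minimax expected regret is at least $\frac{1}{192\sqrt H}\min\{K,\sqrt{NK}\}$, where*

- *$\log N=\Theta(\sqrt H)$ if $d\ge H^{25\log_2H}$;*
- *$\log N=\Omega_m(H^{m/(2m+1)})$ if $d\ge H^{50m}$, for any fixed $m\ge2$.*

*In the first case, if also $\log d\le\mathrm{polylog}(H)$ and $K\ge N$, the minimax regret is $\exp(\widetilde\Theta(\sqrt H))\sqrt K$ up to a factor $\log^2(2K)$.*

### 6.1 Proof Sketch

**Canceling the evidence.** In the hard instance, one hidden action $u$ is always optimal. An action $a$ earns an amount proportional to its similarity $\rho(a,u)$ with $u$. By itself, this would reveal $u$ through regression. Each later state therefore displays a function $F:\mathcal A\to[0,1]$ and adds $F(u)-F(a)$ to the gap of $a$. We choose the displays so that the terms $F(u)$ cancel the earlier terms $\rho(a,u)$ in expectation.

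**Making progress with little memory.** Each step creates about one unit of evidence and can cancel about one unit. To gain ground, we use the identity $P_1+P_2=(P_1\vee P_2)+P_1P_2$ for bits. Applied along a tree, it writes a sum of $L$ bits as $L-1$ terms in $[0,1]$ plus the product of all the bits. We leave the product uncanceled, since it is negligible unless the agent has guessed $u$. The unit saved in each block of $L$ steps lets the scale of the evidence shrink geometrically.

Each of the $L-1$ terms has an estimate computed from a short fingerprint, and only $O(m)$ fingerprints are needed at a time. This keeps the dimension small.

**Preserving the gaps exactly.** The fingerprint seeds are fixed at the start of the episode, so their errors are not mean-zero noise within that episode's MDP. We run two independent copies and toss a coin afterwards to decide which one is displayed. Their difference has mean zero under every policy, for every choice of seeds.

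**The upper bound.** Importance weighting over a window costs $d^M$. The widths at step $h$ are at most $\mathrm{poly}(d,H)$ times those beyond its window, and this loss compounds $H/M$ times. Taking $M\approx\sqrt H$ balances the two costs.

### 6.2 Comparison to other approaches and bounds

Theorem 1 shows that the polynomial guarantees for fixed dynamics do not extend to Assumption 1. Unlike the lower bound of Tian et al. [2021], it keeps every gap constant. Unlike the linear-$Q^\star$ lower bounds, it makes every episode an exact linear MDP.

Theorem 2 applies when the transitions change by a constant in total variation in every episode, where the corruption-robust bounds are linear in $K$. For fixed $d$, it is also exponentially smaller in $H$ than the bound that Tian et al. [2021] show is unavoidable when only the optimal policy is preserved.

## 7 The Hard Instance

Fix $b,m\ge2$, so that $L\ge4$. Choose a prime $q\in[8L^2,16L^2]$ and set

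$$D=m(b-1),\quad g=\Big(1-\frac1q\Big)^2,\quad c=\frac{g}{1-\frac1{2L}},\quad \gamma=\frac{2D+1}{2D+2},\quad \varepsilon=\frac1{24}\min\Big\{1,\sqrt{N/K}\Big\}.$$

**Actions.** The actions are the $N$ polynomials over $\mathbb F_q$ of degree less than $L$ with coefficients in $\{0,\dots,L-1\}$. Let $\rho(a,u)$ be the fraction of points of $\mathbb F_q$ at which $a$ and $u$ agree. For $a\ne u$ we have $\rho(a,u)\le1/(8L)$. Since $g\ge1-1/(8L)$,

$$c\le\frac87,\qquad c\,(1-\rho(a,u))\ge1+\frac1{4L}\quad(a\ne u).\tag{4}$$

**Blocks.** Let $B=1+\lceil(D+1)\log N\rceil$ and $H=BL+1$. Split the first $H-1$ steps into $B$ blocks of length $L$. Every step $h$ of block $j$ has weight $\lambda_h=\bar\lambda_j\propto\gamma^j$, normalized so that $\sum_h\lambda_h=1$. Write $\Lambda_h=\sum_{t\le h}\lambda_t$.

On each block except the last, build a complete $b$-ary tree whose leaves are its steps, in order. A *node* means an internal node, identified with its set $I$ of steps.

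**Tests.** Let a node $I$ have children $I_1,\dots,I_b$, indexed cyclically. A *seed* for $I$ consists of independent uniform choices of $i\in[b]$, $\ell\in[b-1]$, and $x_t,\zeta_t\in\mathbb F_q$ for $t\in I$. Put $J_1=I_i$ and $J_2=I_{i+1}\cup\dots\cup I_{i+\ell}$. The *fingerprint* of actions $(a_t)_{t\in I}$ is

$$\Big(\sum_{t\in J_1}\zeta_ta_t(x_t),\ \sum_{t\in J_2}\zeta_ta_t(x_t)\Big)\in\mathbb F_q^2.$$

A seed and a stored fingerprint define a *test* $\chi:\mathcal A\to\{0,1\}$. We set $\chi(v)=1$ when the fingerprint of the constant sequence $(v,\dots,v)$ agrees with the stored one in at least one entry.

**Lemma 2.** *Fix $u$ and the actions, and let $R_J=\prod_{t\in J}\rho(a_t,u)$. Over a random seed,*

$$\mathbb E\,\chi(u)=1-g+\frac g{b-1}\Big(\sum_{i=1}^bR_{I_i}-R_I\Big).$$

**Schedule.** Give the steps consecutive segments of the real line, starting at $0$, with length $g\lambda_h$ for step $h$. Order the nodes by their last step, breaking ties arbitrarily. Give them consecutive segments starting at $c(D+1)\bar\lambda_1$, with length $c(b-1)\bar\lambda_j$ for a node of block $j$.

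Let $\alpha_{hI}$ be the fraction of the segment of $h$ covered by the segment of $I$, so that $\sum_I\alpha_{hI}\le1$. Call $I$ *live* from its first step through the last step $h$ with $\alpha_{hI}>0$.

**Lemma 3.**

1. *Every node $I$ of block $j$ satisfies $g\sum_h\lambda_h\alpha_{hI}=c(b-1)\bar\lambda_j$.*
2. *If $\alpha_{hI}>0$, then $h>\max I$.*
3. *At most $3m+3$ nodes are live at any step.*

**States.** A *register* consists of a bit $\xi$ and $3m+3$ cells, each holding two fingerprints and a coin. The live nodes occupy the cells in order, and unused cells are ignored. Identify the registers with $\mathbb Z_n$, where $n=2(2q^4)^{3m+3}$.

The states are the pairs $(z,F)$ and two absorbing states, *win* and *lose*. Here $z\in\mathbb Z_n$ is a label. The display $F$ ranges over the finitely many functions $\sum_I\alpha_{hI}\chi_I$ with $h<H$ and $\chi_I\in\{0,1\}^{\mathcal A}$. The initial state is $(0,0)$. The only reward is $1$ for being in *win* at step $H$.

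**The confounder.** In each episode, the confounder draws $\omega$ afresh. It consists of two independent seeds for each node, and independent uniform $\mathrm{pad}_2,\dots,\mathrm{pad}_{H-1}\in\mathbb Z_n$. Set $\mathrm{pad}_1=0$.

The two seeds of a finished node $I$ and its two stored fingerprints give two tests. Its coin selects one, $\chi_I$, and we call the other $\chi'_I$. A register at step $h$ thus determines

$$F_h=\sum_I\alpha_{hI}\chi_I,\qquad F'_h=\sum_I\alpha_{hI}\chi'_I.$$

**Transitions.** In the MDP $\mathcal M(u,\omega)$, taking action $a$ in state $(z,F)$ at step $h<H$ has the following effect.

1. Decode the register $z-\mathrm{pad}_h$.
2. Draw $x\in\mathbb F_q$ uniformly and set
$$Y_h=F(a)-F'_h(u)-c\,\mathbb 1\{a(x)\ne u(x)\}\in[-3,1].$$
With probability $\lambda_h/\Lambda_h$, replace $\xi$ by a Bernoulli$(\frac12+\varepsilon Y_h)$ bit.
3. For each node containing $h$, add the contribution of $a$ to both of its fingerprints. If $h$ is the node's last step, toss its coin afresh. Discard the cells of nodes that are no longer live, and open zeroed cells for new ones.
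4. If $h<H-1$, move to $(\text{register}+\mathrm{pad}_{h+1},\,F_{h+1})$. If $h=H-1$, move to *win* if $\xi=1$ and to *lose* otherwise.

**Lemma 4.** *There are features of dimension $d\le L^{100m}$, independent of $u$ and $\omega$, for which every $\mathcal M(u,\omega)$ is linear with $\mu_h\ge0$ and $\|\theta_h\|,\|\mu_h(\mathcal S)\|\le\sqrt d$. For $h<H$ and every state $(z,F)$,*

$$\Delta_h((z,F),a)=\varepsilon\lambda_h\,\delta(F,a),\qquad\text{where }\ \delta(F,a)=F(u)-F(a)+c\,(1-\rho(a,u)).$$

*All other gaps are zero. In particular, the gaps do not depend on $\omega$.*

**Lemma 5.** *Let $\omega$ be random and $\tau=(s_1,a_1,\dots,s_{H-1},a_{H-1})$. For any agent, the law of $\tau$ given the earlier episodes does not depend on $u$. Moreover,*

$$\Pr\nolimits_u(\text{win}\mid\tau)=p_0(\tau)+\varepsilon e_u(\tau),\qquad \frac1N\sum_ue_u(\tau)^2\le\frac6N,$$

*where $p_0$ does not depend on $u$. Both $p_0(\tau)$ and $\Pr_u(\text{win}\mid\tau)$ lie in $[1/4,3/4]$.*

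## 8 Discussion

Invariant treatment effects make confounding harmless in bandits. In linear MDPs they reduce the cost of changing dynamics from exponential in $H$ to exponential in about $\sqrt H$, and no further. Polynomial guarantees such as that of Anonymous [2021] therefore need a restriction on the dynamics beyond this invariance.

Our algorithm is not computationally efficient, and our two bounds differ by logarithmic factors in the exponent. The lower bound uses exponentially many actions and a baseline $f_h^k$ that varies with the state. We do not know whether it persists with two actions, or when the confounder must preserve $Q^\star$ itself.

# Supplementary Materials

## A Properties of the hard instance

### A.1 Proof of Lemma 2

Condition on $i$ and $\ell$, and let $J$ be $J_1$ or $J_2$. Given the points $x_t$, the sum $\sum_{t\in J}\zeta_t(a_t(x_t)-u(x_t))$ is zero if all the differences vanish, and is uniform otherwise. It is therefore nonzero with probability $(1-1/q)(1-R_J)$.

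The two sums are independent because $J_1$ and $J_2$ are disjoint. Writing $P_i=R_{I_i}$, we get

$$\mathbb E[\chi(u)\mid i,\ell]=1-g(1-R_{J_1})(1-R_{J_2})=1-g+g\big[P_i+(1-P_i)P_{i+1}\cdots P_{i+\ell}\big].$$

Next we claim that

$$\sum_{i=1}^b\sum_{\ell=1}^{b-1}(1-P_i)P_{i+1}\cdots P_{i+\ell}=\sum_iP_i-b\prod_iP_i.$$

Both sides are multilinear, so it suffices to check $P\in\{0,1\}^b$. If all entries are $1$, both sides vanish. Otherwise the left side counts each $1$ exactly once, through the nearest $0$ that precedes it cyclically.

The bracket thus sums to $b(\sum_iP_i-\prod_iP_i)$ over the $b(b-1)$ pairs $(i,\ell)$. Since $\prod_iP_i=R_I$, the lemma follows. ∎

### A.2 Proof of Lemma 3

For block $j$, measure positions from the start of its first step's segment, in units of $c\bar\lambda_j$. With $\vartheta=1-1/(2L)$, its $t$-th step occupies $(\vartheta(t-1),\vartheta t]$, and its steps end at $L-\frac12$.

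We claim that its $i$-th node occupies

$$\big(D+1+(b-1)(i-1),\ D+1+(b-1)i\big].\tag{5}$$

This holds for $j=1$ by definition. A block has $(L-1)/(b-1)$ nodes, so under (5) they end at $L+D$. They overhang the block's steps by $D+\frac12$, which is $(D+\frac12)/\gamma=D+1$ in the units of the next block. This proves (5) by induction.

*Part 1.* The binomial theorem gives $L=(1+(b-1))^m\ge D+2$. The overhang therefore fits within the steps of the next block. That block exists because the last block has no nodes. So every node's segment is fully covered by step segments, which is the claimed identity.

*Part 2.* After $t<L$ steps of a block, the number of its finished nodes is

$$\sum_{e=1}^m\lfloor t/b^e\rfloor=\frac{t-(\text{sum of the base-}b\text{ digits of }t)}{b-1}\in\Big[\frac{t-D}{b-1},\frac t{b-1}\Big].\tag{6}$$

If step $t$ overlaps node $i$ of the same block, then (5) gives $t>D+1+(b-1)(i-1)$. By (6), more than $i-1$ nodes are finished after step $t-1$, so node $i$ is among them. Every other step that overlaps this node lies in the next block.

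*Part 3.* At step $t$ of a block, the live nodes are of three kinds.

- At most $m$ contain the step.
- Finished live nodes of the same block have integer right endpoints in $[t-1,t+D]$. This follows from (5), (6) and $\vartheta(t-1)>t-\frac32$. The endpoints are $b-1$ apart, so there are at most $m+2$ such nodes.
- Live nodes of the preceding block have right endpoints in $[L,L+D]$, in that block's units. There are at most $m+1$ of them. ∎

### A.3 Proof of Lemma 4

**Linearity.** Let $\psi(a)=q^{-1/2}\sum_{x\in\mathbb F_q}\mathbf e_{(x,a(x))}$, a unit vector in $\mathbb R^{q^2}$. Define

$$\phi((z,F),a)=\mathbf e_z\otimes\big(1-F(a),\,F(a)\big)\otimes\psi(a)^{\otimes(2m+1)},$$

and give *win* and *lose* one additional coordinate each. Then $\|\phi\|\le1$. Since $q\le L^4$,

$$d=2nq^{4m+2}+2=2^{3m+5}q^{16m+14}+2\le L^{100m}.$$

Fix $u,\omega$ and $h<H$. Item 3 of the transition reads $a$ at no more than $2m$ points fixed by $\omega$. Call them $x^1,\dots,x^{2m}$, adding arbitrary points if necessary. Item 2 reads $a$ at one uniform point, and the law of its outcome is affine in $F(a)$. Hence the law of the next state is

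$$\frac1q\sum_{x\in\mathbb F_q}\ \sum_{o\in\{0,1\}}F(a)^o\,(1-F(a))^{1-o}\;\mathsf P\big(\cdot\mid z,o,a(x^1),\dots,a(x^{2m}),x,a(x)\big)$$

for some probability distributions $\mathsf P$.

On each coordinate whose first $2m$ points are $x^1,\dots,x^{2m}$, let $\mu_h$ be $q^{m-1/2}$ times the corresponding $\mathsf P$. Let it be zero on the other tensor coordinates, and the appropriate point mass on the two absorbing coordinates. Then $\phi^\top\mu_h$ is the transition law. The nonzero tensor coordinates form a fraction $q^{-2m}$ of the total, so

$$\|\mu_h(\mathcal S)\|^2\le(d-2)\,q^{-2m}q^{2m-1}+2\le d.$$

The transition at step $H$ is irrelevant, and we may take $\mu_H=\mu_{H-1}$. The reward parameter is the *win* coordinate at step $H$ and zero before.

**Gaps.** Start from any state $s=(z,F)$ at step $h$, take action $a$, and continue with any policy. Let $\xi_t$ be the register bit at step $t$. Item 2 gives

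$$\mathbb E[\Lambda_t\xi_{t+1}\mid s_t,a_t]=\Lambda_{t-1}\xi_t+\lambda_t\Big(\tfrac12+\varepsilon\,\mathbb E[Y_t\mid s_t,a_t]\Big).$$

Since $\Lambda_{H-1}=1$, the probability of winning is

$$\Lambda_{h-1}\xi_h+\tfrac12(1-\Lambda_{h-1})+\varepsilon\sum_{t=h}^{H-1}\lambda_t\,\mathbb E\,Y_t.$$

By the definition of $\delta$,

$$\mathbb E\,Y_h=-\delta(F,a)+F(u)-F'_h(u),$$

and for $t>h$,

$$\mathbb E\,Y_t=-\mathbb E\,\delta(F_t,a_t)+\sum_I\alpha_{tI}\,\mathbb E[\chi_I(u)-\chi'_I(u)].$$

Consider a node $I$ with $\alpha_{tI}>0$. If it finished before step $h$, then it is live at $h$, and $\chi_I(u)-\chi'_I(u)$ is determined by $s$. Otherwise its fair coin is tossed after both of its tests are determined, so the difference has mean zero under every policy.

The probability of winning is therefore

$$(\text{a function of }h,s,u,\omega)\;-\;\varepsilon\lambda_h\delta(F,a)\;-\;\varepsilon\sum_{t>h}\lambda_t\,\mathbb E\,\delta(F_t,a_t).$$

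For every $F:\mathcal A\to[0,1]$, inequality (4) gives

$$\delta(F,u)=0,\qquad\delta(F,a)\ge\frac1{4L}\quad(a\ne u).\tag{7}$$

So the best continuation always plays $u$, and the gap is $\varepsilon\lambda_h\delta(F,a)$. At step $H$ and in the absorbing states, the action has no effect. ∎

### A.4 Proof of Lemma 5

Condition on the earlier episodes. Fix all randomness other than the pads: the seeds, the coins, the draws in item 2, and the agent's randomness. The register at step $h$ is then a function of the earlier labels, and $z_h$ is that register plus $\mathrm{pad}_h$. The map from pads to labels $(z_2,\dots,z_{H-1})$ is thus a bijection. Hence these labels are i.i.d. uniform and independent of all the randomness that we fixed.

For each node, the selected seed, the unselected seed and the coin are independent, because the two seeds are i.i.d. Each display is a function of the selected seeds and the earlier actions. So $\tau$ is a function of the labels, the selected seeds and the agent's randomness, and this function does not involve $u$. This proves the first claim. It also shows that the unselected seeds and the draws in item 2 are jointly independent of $\tau$.

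The last overwrite of $\xi$ occurs at step $h$ with probability $\lambda_h$. Therefore

$$\Pr\nolimits_u(\text{win}\mid\tau)=\frac12+\varepsilon\sum_h\lambda_h\Big(F_h(a_h)-c+c\,\rho(a_h,u)-\sum_I\alpha_{hI}\,\mathbb E[\chi'_I(u)\mid\tau]\Big).$$

Apply Lemma 2 to the unselected seeds and use Lemma 3, part 1. This gives

$$\sum_{h,I}\lambda_h\alpha_{hI}\,\mathbb E[\chi'_I(u)\mid\tau]=(1-g)\sum_{h,I}\lambda_h\alpha_{hI}+c\sum_{j<B}\bar\lambda_j\sum_{I\text{ in block }j}\Big(\sum_iR_{I_i}-R_I\Big).$$

The sum over the nodes of block $j$ telescopes to $\sum_{h\in\text{block }j}\rho(a_h,u)-R_{\text{block }j}$. The claimed formula follows with

$$p_0(\tau)=\frac12+\varepsilon\sum_h\lambda_h\Big(F_h(a_h)-c-(1-g)\sum_I\alpha_{hI}\Big),$$

$$e_u(\tau)=c\sum_{j<B}\bar\lambda_jR_{\text{block }j}+c\,\bar\lambda_B\sum_{h\in\text{block }B}\rho(a_h,u).$$

Both $p_0(\tau)$ and $\Pr_u(\text{win}\mid\tau)$ are within $3\varepsilon$ of $\frac12$.

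It remains to bound $e_u(\tau)$ in $L_2$ over a uniform $u$. At most $L$ actions are played in a block, and for every other $u$ we have $R_{\text{block }j}\le(8L)^{-L}\le1/N$. So $R_{\text{block }j}$ has $L_2$ norm at most $\sqrt{2L/N}$. Since $\sum_j\bar\lambda_j=1/L$, the first term of $e_u$ has norm at most $c/\sqrt N$.

The second term is at most

$$cL\bar\lambda_B\le c\gamma^{B-1}\le c\exp\Big(-\frac{B-1}{2D+2}\Big)\le\frac c{\sqrt N}.$$

The mean square of $e_u$ is thus at most $4c^2/N\le6/N$. ∎

## B Proof of Theorem 1 and Corollary 1

We have $H\le(D+1)L^2\log L+2L+1\le mbL^2\log L$, because $D+1\le mb-1$.

Fix $u$. By Lemma 4, the MDPs $\mathcal M(u,\omega)$ are linear and share their gaps. So (1) holds with $w_h$ taken from any one of them. Moreover $\|w_h\|\le2\sqrt d$, since $\mu_h\ge0$ and all values lie in $[0,1]$. Thus Assumption 1 holds.

Let $\mathbb P_u$ be the law of the $K$ observed episodes. Let $\mathbb P_0$ generate each $\tau$ in the same way, but declare a win with probability $p_0(\tau)$. For Bernoulli laws, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The chain rule and Lemma 5 give

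$$\frac1N\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{16}3\,\varepsilon^2\sum_{k=1}^K\mathbb E_0\Big[\frac1N\sum_ue_u(\tau_k)^2\Big]\le\frac{32\varepsilon^2K}N\le\frac1{18}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_u$ is at most $1/6$.

Let $Z_u=\frac1K\sum_k\sum_{h<H}\lambda_h\mathbb 1\{a_h^k=u\}$. Then $Z_u\in[0,1]$ and $\sum_uZ_u=1$, so

$$\frac1N\sum_u\mathbb E_uZ_u\le\frac1N+\frac16\le\frac12.$$

Choose $u$ with $\mathbb E_uZ_u\le\frac12$. By (2), Lemma 4 and (7),

$$\mathbb E_u[\mathrm{Regret}(K)]\ge\frac{\varepsilon K}{4L}\,(1-\mathbb E_uZ_u)\ge\frac{\varepsilon K}{8L}=\frac{\min\{K,\sqrt{NK}\}}{192L}.\qquad∎$$

**Proof of Corollary 1.** An instance can be padded with zero features and with reward-free final steps. So any $b,m$ with $mbL^2\log L\le H$ and $L^{100m}\le d$ may be used. The first condition implies $L\le\sqrt H$.

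For the first case, take $b=2$ and the largest $m$ satisfying the first condition. Here $mbL^2\log L=2(\log N)^2/\log2$, and increasing $m$ by one multiplies $\log N$ by at most $3$. Thus $\log N=\Theta(\sqrt H)$. Also $L^{100m}=L^{100\log_2L}\le H^{25\log_2H}$.

For the second case, fix $m$ and take the largest such $b$. Then $H=O_m(L^{2+1/m}\log L)=O_m((\log N)^{2+1/m})$ and $L^{100m}\le H^{50m}$.

The final claim combines the first case with Theorem 2. ∎

## C Proof of Lemma 1

Write $\kappa_t=\kappa_t(s_t,\pi_t(s_t),a_t)$. By (3) and the linearity of $\mathcal M_k$, every bounded function $V$ satisfies

$$\mathbb E\big[\kappa_t\,(r_t+V(s_{t+1}))\mid s_t\big]=\mathbb E\big[r_t+V(s_{t+1})\mid s_t,\ a_t=\pi_t(s_t)\big].$$

The same holds without $r_t$, and taking $V=1$ there gives $\mathbb E[\kappa_t\mid s_t]=1$. So the product of the factors after step $t$ has conditional mean one given the history through $s_{t+1}$. Backward induction over $t\in W_h$ now proves the claim, with $V$ the value of following $\pi$ and then the base policy from step $t+1$. ∎

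## D Proof of Theorem 2

All sums over episodes below run from the start of a phase to some episode within it.

**Concentration.** Let $G_h(\pi)$ and $U_h(\pi)$ be the sums, over the episodes that probe $h$, of the two conditional means in Lemma 1. Let $S_h$ be the sum of $\sigma_h(s_h)$ over those episodes. Let $\Gamma_h$ be the sum, over those episodes, of the $p_h$-average of the increment of $\widehat U_h$. Finally, summing over all episodes, put

$$\bar S_h=\frac1H\sum_k\mathbb E_{\mathcal M_k,\nu_h}\,\sigma_h(s_h),\qquad \bar\Gamma_h=\frac1H\sum_k\mathbb E_{\mathcal M_k,\mathrm{Seek}_h}\sum_{t\ge h+M}\sigma_t(s_t),$$

where the policies are those of episode $k$.

The probed step is drawn independently of $\mathcal M_k$. Together with Lemma 1, this shows that

$$\widehat G_h(\pi)-G_h(\pi),\qquad\widehat U_h(\pi)-U_h(\pi),\qquad S_h-\bar S_h,\qquad\Gamma_h-\bar\Gamma_h$$

are martingales, which we stop at the end of the phase. Their increments are at most $2Hd^M$ in absolute value.

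The classes $\Pi_h$ are fixed at the start of the phase, and $\log|\Pi_h|=O(\iota)$. Apply the Azuma–Hoeffding inequality with a union bound over $h$, $\pi$, and the first and last episode of the sum. With probability at least $1-1/K$, all these differences are at most $\beta$ in absolute value. The complement adds at most $1$ to the expected regret, so we work on this event.

**The confidence sets are valid.** Initially $w_h\in\mathcal C_h$ for all $h$. Suppose this holds in the current phase. Then every optimal action $a^\star$ is plausible. If $a$ is greedy for $w'\in\mathcal C_h$, then $w_h-w'=\sum_it_iv_{h,i}$ with $|t_i|\le2$. Hence

$$\Delta_h(s,a)\le\min\big\{1,\ \langle\phi(s,a^\star)-\phi(s,a),\,w_h-w'\rangle\big\}\le\sigma_h(s)\qquad\text{for all }a\in\mathcal A_h(s).\tag{8}$$

Fix $h$ and $i$. Let $Q^\pm$ be the sum of $Q^\star_{h,k}(s_h,a^\pm_{h,i}(s_h))$ over the episodes that probe $h$. Every $\pi\in\Pi^\pm_{h,i}$ has $G_h(\pi)\le Q^\pm$.

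Let $\pi^\circ\in\Pi^\pm_{h,i}$ use the net points nearest to the true vectors $w_t$. Its gap is at most $2/K$ at each later step of the window, and (8) applies after the window. Thus

$$G_h(\pi^\circ)\ge Q^\pm-2M-U_h(\pi^\circ).$$

Since $U_h(\pi^\circ)\le\mathrm{rad}_h-3\beta$ and $2M\le\beta$, we obtain

$$\max_{\Pi^\pm_{h,i}}\widehat G_h-Q^\pm\in[\beta-\mathrm{rad}_h,\ \beta].$$

By (1), the confounder cancels in the difference, so $Q^+-Q^-=\langle\widehat\varphi_{h,i},w_h\rangle$. Therefore $|\widehat y_{h,i}-\langle\widehat\varphi_{h,i},w_h\rangle|\le\mathrm{rad}_h$, and the update in line 5 keeps $w_h$ in $\mathcal C_h$.

**There are few phases.** An update multiplies $|\det X_h|$ by $\langle\widehat\varphi_{h,i},v_{h,i}\rangle/\mathrm{rad}_h\ge2$. The determinant starts at $(2\sqrt d)^{-d}$. Every row has norm at most $2K$, so Hadamard's inequality bounds the determinant by $(2K)^d$. There are thus at most $1+dH\log_2(4\sqrt dK)=O(\iota)$ phases.

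**The roll-ins dominate.** In every episode, for all $h$ and $t$,

$$\text{the law of }s_t\text{ under }\mathrm{Probe}_h\text{ or }\mathrm{Seek}_h\text{ is at most }2H\text{ times its law under }\nu_t.\tag{9}$$

For $h<t$, both policies are among the at most $2H$ equally weighted components of $\nu_t$. For $h=t$, the laws coincide. For $h>t$, the law of $s_t$ is a mixture of the laws for smaller indices, so (9) follows by induction on $h$.

**The widths in a phase are small.** Take the sums over a whole phase except its last episode. No update has been triggered, so for every $h$,

$$S_h\le2\sum_i\langle\widehat\varphi_{h,i},v_{h,i}\rangle\le4d\,\mathrm{rad}_h.$$

With gains in $[-A,A]$ and $\eta A\le1$, exponential weights over at most $K$ rounds has regret at most $\eta^{-1}\log|\Pi_h|+\eta KA^2$. Taking $A=Hd^M$ gives $\max_\pi\widehat U_h(\pi)\le\Gamma_h+\beta$. By (9), $\bar\Gamma_h\le2H\sum_{t\ge h+M}\bar S_t$. Hence $\mathrm{rad}_h\le6\beta+2H\sum_{t\ge h+M}\bar S_t$, and

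$$\bar S_h\le25d\beta+8dH\sum_{t\ge h+M}\bar S_t.$$

Backward induction on $h$ yields

$$\bar S_h\le25d\beta\,(9dH^2)^{\lfloor(H-h)/M\rfloor}\le25d\beta\,(9dH^2)^M.$$

**Summing the regret.** The algorithm plays only plausible actions. By (2), (8) and (9), the regret of a phase, including its last episode, is at most

$$1+2H^2\sum_h\bar S_h\le1+50\,dH^3\beta\,(9dH^2)^M.$$

Multiplying by the $O(\iota)$ phases and substituting $\beta=C_0Hd^M\iota\sqrt K$ gives $O\big(dH^4\iota^2(3dH)^{2M}\sqrt K\big)$. ∎
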